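\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Km}{K_{\mathrm{mut}}}
\newcommand{\Ke}{K_{\mathrm{ex}}}
\newcommand{\Kc}{K_{\mathrm{col}}}
\newcommand{\D}{\mathcal{D}}
\begin{document}

\begin{center}
{\Large\textbf{Optimal exchange in large populations, and reversible jump\\[3pt]
Markov chain Monte Carlo without pseudo-priors}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the best spectral gap that exchange moves can give to a large population of Markov chains. Take any $L$ distributions, each known up to a constant and each with a reversible mutation kernel, and run $M$ chains for each. No exchange scheme has a gap per sweep above a certain single-chain quantity $\lambda_*$. We prove that resampling the whole assignment of states to chains attains $(1-\varepsilon)\lambda_*$ once $M\geq CL^8/(\varepsilon\lambda)^3$. Here $\lambda\leq\lambda_*$, assumed positive, is the gap of simulated tempering with exact normalizing constants. From this result we construct a population reversible jump sampler for any posterior on finitely many models. It uses no pseudo-prior and no adaptation. With a population polynomial in the number of models and in the relaxation time of the ideally weighted sampler, its gap per sweep is at least one eighth of the gap of that sampler, whatever the posterior model probabilities. In a variable selection example it mixes in polynomial time, whereas pairwise exchange is exponentially slow for every population size, and every exchange scheme is exponentially slow for bounded $M$.\\
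\noindent\emph{Some key words}: Constrained sampling, Infinite swapping, Population Monte Carlo, Reversible jump, Spectral gap
\end{abstract}

\section{Introduction}

Reversible jump Markov chain Monte Carlo (Green, 1995) extends the Metropolis-Hastings algorithm to distributions that are spread over models of different dimension. It is a standard tool for Bayesian model choice.

We consider a posterior $\pi$ on $E=\bigcup_{k=1}^{L}(\{k\}\times E_k)$ and write $\pi=\sum_k p_k\pi_k$, where $p_k>0$ is the probability of model $k$ and $\pi_k$ is the posterior within it. Proposals usually connect only neighbouring models. If two plausible groups of models are separated by models of negligible probability, the chain will rarely pass between them, however well each jump is designed. The classical remedy is to multiply the posterior by a pseudo-prior proportional to $1/p_k$, so that all models are visited equally often. But the $p_k$ are the very quantities that the simulation is meant to find. We show that a population of chains can converge as quickly as this ideal sampler without knowing them.

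\subsection{Population-based Markov chain Monte Carlo}

A population sampler runs $N$ chains with related targets and lets them exchange states (Geyer, 1991). Jasra, Stephens \& Holmes (2007) brought the method to trans-dimensional problems, and added chains constrained to ranges of the dimension. Their aim was to combine the memory of product space samplers (Carlin \& Chib, 1995) with the ability of reversible jump to find new states. They proved uniform ergodicity, but with bounds that deteriorate as $N$ grows, and they left two questions open. Can convergence improve as $N\to\infty$ (their Section 4.3)? And how can constrained chains be made to interact efficiently with the rest of the population (their Section 7)?

Most quantitative theory concerns pairwise swaps along a temperature ladder, under assumptions on the modes or on the individual chains; see Madras \& Zheng (2003), Woodard et al.~(2009), Lee \& Shen (2023), Son (2026) and Rudzis (2026). Zheng (2003) showed that rapid mixing of swapping implies that of simulated tempering. We need a comparison in the other direction, for families that are not ladders.

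The move we use draws a permutation of the entire population from its conditional distribution. It is not new: it underlies the infinite swapping limit of Dupuis et al.~(2012), and appears in Chodera \& Shirts (2011) and Roet et al.~(2022). Menz et al.~(2022) found Poincar\'e constants for two chains at low temperature, and D\'iaz-P\'erez \& Mulet (2026) studied fast-exchange limits and decay rates. We know of no earlier result that identifies its spectral gap for a general family of distributions.

\subsection{Contribution and Structure of Paper}

Theorem \ref{main} concerns an arbitrary finite family of distributions with reversible mutation kernels. It identifies the best gap per sweep, $\lambda_*$, that exchange moves can deliver. The only hypothesis is that ideally weighted simulated tempering has a gap $\lambda>0$; each mutation kernel may be reducible. The rate $\lambda_*$ is attained up to a factor $1-\varepsilon$ by a population polynomial in $L$, $1/\lambda$ and $1/\varepsilon$.

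Theorem \ref{rj} applies this to reversible jump with finitely many models. It gives a time-homogeneous reversible sampler for which neither the gap bound nor the required population size involves the $p_k$. Proposition \ref{neg} shows that, across a wide region of low posterior probability, two things are needed: exchanges involving many chains at once, and a growing number of chains per model. Together these results answer both questions above, with convergence measured by the spectral gap.

Section 2 gives a motivating example. Section 3 defines the population kernel and states the main result. Section 4 treats reversible jump, Section 5 returns to the example, and Section 6 is a discussion. Appendix 1 describes the implementation and Appendix 2 contains the proofs.

\subsection{Notation}

All spaces are standard Borel, $\T_L=\{1,\dots,L\}$, and $C$ is a universal constant that may change between statements. For a kernel $K$ that is reversible with respect to $\mu$, the Dirichlet form and spectral gap are
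\[
D_K(f)=\tfrac12\int\mu(dx)K(x,dx')\{f(x)-f(x')\}^2,\qquad
\Gap(K)=\inf_f\frac{D_K(f)}{\Var_\mu(f)}.
\]
Infima are over square-integrable functions for which the denominator is positive. We always have $D_K(f)\leq2\Var_\mu(f)$. A kernel is \emph{positive} if it is positive semidefinite on $L^2(\mu)$. In that case, for any initial law $\mu_0\ll\mu$,
\begin{equation}\label{tv}
\|\mu_0K^t-\mu\|_{TV}\leq\|d\mu_0/d\mu\|_{L^2(\mu)}\,e^{-t\,\Gap(K)}.
\end{equation}

\section{An Illustrative Example: Bayesian Variable Selection}\label{ex}

\subsection{Model and Data}

Jasra et al.~(2007) discuss a regression whose posterior is divided between the null and saturated models. We use a similar example that can be scaled up.

Let $p$ be a multiple of 4. There are $2p$ observations $y$, normal errors of variance $\sigma^2$, and $p$ orthonormal predictors $v_1,\dots,v_p$. Each predictor is included independently with prior probability $1/10$. Included coefficients are independent $\mathcal N(0,g\sigma^2)$ with $1+g=10^4$, and $\sigma^2$ has prior density proportional to $1/\sigma^2$. Suppose that the $(v_j'y)^2$ are all equal. The marginal likelihood of any set of $k$ predictors is then proportional to
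\[
\ell_k=100^{-k}(1-ck/p)^{-p},\qquad c=\frac{g}{1+g}\,\frac{\sum_j(v_j'y)^2}{y'y}.
\]
Put $a=p/4$ and $b=p/2$. For $0\leq c\leq0.999$, $\ell_k$ decreases from $\ell_0=1$ on $0\leq k\leq b$. When $c=0$ we have $\pi(k\leq b)>1/2$. When $c=0.999$ the saturated model has unnormalized mass $10^{-p}\ell_p=1$, so $\pi(k\leq b)\leq1/2$. By continuity we may choose data with $\pi(k\leq b)=1/2$.

\subsection{Performance of Vanilla and Tempered Samplers}

Let $\pi^{(\zeta)}$ be the posterior with the likelihood raised to the power $\zeta\in[0,1]$. Under the prior, $k>a$ has probability at most $e^{-p/25}$ by Hoeffding's inequality, and at most $1/2$ by Markov's inequality. Since $\ell_k$ decreases up to $k=b$,
\begin{equation}\label{valley}
\pi^{(\zeta)}(a<k\leq b)\leq\delta\,\pi^{(\zeta)}(k\leq a)\quad\text{for all }\zeta,\qquad\delta=2e^{-p/25}.
\end{equation}

The vanilla sampler proposes, with probability $1/2$ each, to add or to delete a uniformly chosen predictor, and stays put if the move is impossible. Its stationary flow out of $\{k\leq a\}$ is at most $\pi(k=a+1)$, so its gap is at most $2\delta$. The same bound holds if tempered chains are added and one chain is updated per step, whatever exchanges are used. The reason is that no exchange alters the event that all chains have $k\leq a$. Obstructions of this kind are well known (Bhatnagar \& Randall, 2016).

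\subsection{Alternative Algorithms}

Better jumps, obtained for instance by annealing (Karagiannis \& Andrieu, 2013), bring the sampler closer to a Metropolis chain on the model index. With jumps between neighbours, that chain is itself slow here. Correspondingly, the general bound of Qin (2023) involves the gap of a chain on the model index. One may instead learn a pseudo-prior during the run (Atchad\'e \& Liu, 2010), at the price of leaving the class of fixed kernels with known invariant law. We remain within that class.

\section{Population MCMC with Collective Exchange}

\subsection{The Population and its Kernel}

In this section $\pi_1,\dots,\pi_L$, $L\geq2$, are arbitrary distributions on a space $E$, not all of them point masses. Their densities with respect to a common measure, also written $\pi_k$, are known up to separate constants. For each $k$ let $K_k$ be a $\pi_k$-reversible kernel. We abbreviate $D_{K_k}$ to $D_k$ and $\Var_{\pi_k}$ to $\Var_k$.

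The population has $M$ chains of each type, so $N=LM$. Chain $i$ has type $k(i)$, and the target is $\pi^*=\bigotimes_i\pi_{k(i)}$. The \emph{mutation} kernel $\Km$ picks $i$ uniformly and updates $x_i$ with $K_{k(i)}$. A \emph{sweep} is $N$ mutations.

An \emph{exchange} kernel is any $\pi^*$-reversible kernel that only permutes the coordinates. The \emph{collective exchange} $\Kc$ moves from $x_{1:N}$ to $(x_{\sigma(1)},\dots,x_{\sigma(N)})$, choosing among all permutations $\sigma$ with probability proportional to
\begin{equation}\label{perm}
\prod_{i=1}^N\pi_{k(i)}(x_{\sigma(i)}).
\end{equation}
The normalizing constants cancel. We alternate mutation with collective exchange, and write
\[
\widetilde K=\Kc\Km\Kc,\qquad g_M=N\,\Gap(\widetilde K).
\]
Thus $g_M$ is the gap per sweep.

\subsection{Two Single-Chain Rates}

Let $\bar\pi=L^{-1}\sum_k\pi_k$, and define
\begin{equation}\label{rates}
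\lambda=\inf_f\frac{\sum_kD_k(f)}{L\,\Var_{\bar\pi}(f)},\qquad
\lambda_*=\inf_f\frac{\sum_kD_k(f)}{\sum_k\Var_k(f)}.
\end{equation}
By the law of total variance, $\lambda\leq\lambda_*\leq2$.

The number $\lambda$ is the gap of ideally weighted simulated tempering (Geyer \& Thompson, 1995), in the following form: at $x$, draw $k$ with probability
\[
q_k(x)=\frac{\pi_k(x)}{\sum_l\pi_l(x)}
\]
and apply $K_k$. That chain needs the \emph{normalized} densities. In $\lambda_*$ only the variance within types is counted.

\subsection{Main Result}

\begin{thm}\label{main}
In the setting above the following hold.
\begin{enumerate}
\item[(i)] For every $M$ and every exchange kernel $\Ke$,
\[
N\,\Gap(\Ke\Km\Ke)\leq g_M\leq\lambda_*.
\]
\item[(ii)] For all $M$ and $M'$, $g_{M+M'}\geq\min\{g_M,g_{M'}\}$.
\item[(iii)] If $\lambda>0$, $0<\varepsilon<1$ and $M\geq CL^8/(\varepsilon\lambda)^3$, then
\[
g_M\geq(1-\varepsilon)\lambda_*\geq(1-\varepsilon)\lambda.
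\]
\end{enumerate}
In particular, if $\lambda>0$ then $\lim_{M\to\infty}g_M=\sup_Mg_M=\lambda_*$.
\end{thm}

\begin{proof}This is proved in Appendix 2.\end{proof}

\noindent\emph{Remark} 1. The substance is in (iii). Given the other $N-1$ states, one member of the population performs simulated tempering with weights determined by those states. For a typical population these weights are nearly ideal. A spectral gap, however, must also account for very atypical populations, where the weights can be wrong by exponential factors. The proof shows that such populations cannot trap the chain.\\

\noindent\emph{Remark} 2. Suppose the $K_k$ are positive and all chains are mutated at once, by $P=\bigotimes_iK_{k(i)}$, so that only one exchange is made per sweep. Let $M_0$ be the least integer allowed in (iii) for $\varepsilon=1/2$. Then
\[
\Gap(\Kc P\Kc)\geq\lambda_*/(4LM_0)\qquad\text{for all }M\geq M_0.
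\]
For $M<2M_0$ this follows from the operator inequality $I-P\geq I-\Km$. For larger $M$, divide the population into blocks, each with between $M_0$ and $2M_0-1$ chains of every type. Then $\Kc P\Kc=\Kc P'\Kc$, where $P'$ is the tensor product of the corresponding block kernels, and $\Gap(P')$ is the least of their gaps.\\

\noindent\emph{Remark} 3. Drawing from (\ref{perm}) means sampling a weighted perfect matching of a bipartite graph. For nonnegative rational weights this can be done to total variation error $\xi$ in time polynomial in the input length and $1/\xi$ (Jerrum et al.,~2004). For reversible jump between consecutive models there is a simple exact method, given in Appendix 1.

\section{Population Moves for Reversible Jump}

\subsection{Constrained Sampling}\label{constr}

We return to $\pi=\sum_{k=1}^Lp_k\pi_k$, with $L\geq2$. Let $Q$ be any reversible jump proposal kernel. Write $R(x,x')$ for Green's ratio, so that the usual acceptance probability is $\min\{1,R\}$. Put
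\[
\varrho(x,x')=\frac1{1+R(x,x')},\qquad\varrho(x',x)=1-\varrho(x,x').
\]
Formally, $\varrho$ is the density of $\pi(dx)Q(x,dx')$ with respect to the sum $\Xi$ of this measure and its transpose (Tierney, 1998).

Chains constrained to different models have disjoint supports and cannot exchange. We therefore let each chain hold a point together with a pending proposal, without recording which is which. For a distribution $\mu$ on $E$, let $\hat\mu$ be the law of the \emph{unordered pair} $\{X,X'\}$, where $X\sim\mu$ and $X'\sim Q(X,\cdot)$. The mutation for $\hat\mu$ draws $X$ from its conditional law given the pair, and then draws a new $X'$ from $Q(X,\cdot)$. This is a two-step Gibbs update, so it is positive and $\hat\mu$-reversible.

Our population has $M$ \emph{free} chains with target $\hat\pi$ and, for each $k$, $M$ \emph{constrained} chains with target $\hat\pi_k$. Thus $N=(L+1)M$. With respect to the image of $\Xi$, the density of $\hat\pi$ is constant, and that of $\hat\pi_k$ is proportional to
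\begin{equation}\label{pairdens}
\varrho(x,x')\,\mathbb I(x\text{ is in model }k)+\varrho(x',x)\,\mathbb I(x'\text{ is in model }k).
\end{equation}
Hence the collective exchange needs only the usual acceptance ratios.

\subsection{The Algorithm}

\begin{flushleft}
0. \emph{Give each chain a point in its support and a proposal from that point.}\\
\emph{Repeat the following two steps.}\\
1. \emph{Exchange. Reassign all $N$ pairs to the chains according to (\ref{perm}) and (\ref{pairdens}).}\\
2. \emph{Mutation. Choose a chain uniformly. Among the ends of its pair that satisfy its constraint, select one with probability proportional to $\varrho$. Replace the other end by a new proposal from the selected one.}
\end{flushleft}

At stationarity, selecting an end in this way for each free chain gives $M$ independent draws from $\pi$.

A single exchange can carry a free chain across many improbable models. The free chain hands its pair to a chain constrained to model $k$. That chain hands its own pair, which joins $k$ to $k+1$, to a chain constrained to $k+1$. This continues until the last pair is handed to the free chain, which never occupies the models in between.

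\subsection{Rate of Convergence}

Let $\lambda^\circ$ be the gap of the ordinary reversible jump sampler with proposal $Q$ and target $\pi^\circ=L^{-1}\sum_k\pi_k$. This is the sampler with the ideal pseudo-prior, and $\lambda^\circ$ does not depend on $p_1,\dots,p_L$.

\begin{thm}\label{rj}
Let $\pi$ be any distribution on $L$ models, each of positive probability, and let $Q$ be any proposal with $\lambda^\circ>0$. If $M\geq CL^8/(\lambda^\circ)^3$, then the population kernel $\widetilde K$ is positive and
\[
N\,\Gap(\widetilde K)\geq\lambda^\circ/8.
\]
\end{thm}

\begin{proof}This is proved in Appendix 2.\end{proof}

\noindent\emph{Remark}. Each step makes one new proposal. Per proposal, the population therefore relaxes at least one eighth as fast as $N$ independent copies of the ideal sampler. The proposal may connect the models in any pattern. Nothing is assumed about mixing within a model: two modes of $\pi_k$ may communicate only through other models.

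\subsection{Impact of the Exchange Kernel and of the Population Size}

For the next result, suppose that $Q$ changes $k$ by at most one. We allow $M\geq0$ constrained chains per model and any number $J\geq1$ of free chains, with targets $\hat\mu_1,\dots,\hat\mu_J$. For example, the $\mu_j$ may be copies of the posterior and tempered versions of it. Mutations are as in Section \ref{constr}.

\begin{prop}\label{neg}
Let $a<b$ be model indices with $\mu_1(k\leq b)\leq1/2$. Suppose that, for all $j$, $\mu_j(k\leq a)>0$ and $\mu_j(a<k\leq b)\leq\delta\mu_j(k\leq a)$.
\begin{enumerate}
\item[(i)] If the exchange kernel $\Ke$ never moves more than $r$ pairs, where $1\leq r\leq(b-a)/2$, then for all $M$ and $J$
\[
\Gap(\Ke\Km\Ke)\leq4\sqrt\delta.
\]
\item[(ii)] Suppose that, from each point with $a<k\leq b$, $Q$ raises $k$ with probability at most $1/2$ and lowers it with probability at most $1/2$. Put $w=\lfloor(b-a-1)/4\rfloor$. Then for every exchange kernel $\Ke$
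\[
\Gap(\Ke\Km\Ke)\leq4\sqrt\delta+8\exp(-4^{-M}w).
\]
\end{enumerate}
\end{prop}

\begin{proof}This is proved in Appendix 2.\end{proof}

\section{Variable Selection Example Revisited}

Group the subsets of predictors by their size $k$, so that $L=p+1$, and let $Q$ be the proposal of Section \ref{ex}. Each $\pi_k$ is uniform. Under $\pi^\circ$ every proposal is accepted, and $k$ is a simple random walk on $\{0,\dots,p\}$ that holds at the ends.

Couple two copies by using the same choices between adding and deleting. Both are at the null model once the walk started from $p$ reaches $0$, which takes $p(p+1)$ steps on average. They therefore meet within $2p(p+1)$ steps with probability at least $1/2$. It follows that
\[
\lambda^\circ\geq1-2^{-1/\{2p(p+1)\}}\geq\frac1{4p(p+1)}.
\]

Theorem \ref{rj}, Proposition \ref{neg} and (\ref{valley}) now give the following comparison.
\begin{itemize}
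\item With collective exchange and $M\geq Cp^{14}$, the relaxation time is at most $32p(p+1)$ sweeps. Every state in the support of $\pi^*$ has probability at least $e^{-CNp}$. By (\ref{tv}), for $M$ of order $p^{14}$ the mixing time from any such state is polynomial in $p$. By Appendix 1, so is the number of arithmetic operations.
\item With exchanges of at most $p/8$ chains at a time, the gap is at most $6e^{-p/50}$. This holds for every population size, and also if tempered chains are added.
\item With $M$ fixed, the gap is exponentially small in $p$ for every exchange kernel.
\end{itemize}
So for one and the same algorithm, enlarging the population takes the relaxation time from exponential to polynomial, even when the cost of the extra chains is counted.

\section{Discussion}

For a large population with $\lambda>0$, the best rate that exchange can give is the single-chain quantity $\lambda_*$. This suggests a rule for choosing tempered or constrained distributions: their normalized mixture should be easy to explore. Their normalizing constants play no part. In the trans-dimensional case, constrained chains can remove a barrier in the model index, provided that exchanges may pass through many of them at once.

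The results have limitations. The bound on $M$ is polynomial but far too large to guide practice. In the example, Proposition \ref{neg} shows only that $M$ must be at least of order $\log p$, and the true threshold is open. Rates are counted in mutations, and the exchange has a cost of its own, although it requires no further likelihood evaluations in Section 4. Finally, Theorem \ref{rj} offers no improvement when the ideally weighted sampler is itself slow.

\subsection*{Appendix 1: Simulating the Collective Exchange}

Suppose that $Q$ changes $k$ by at most one. By (\ref{pairdens}) we may draw the permutation jointly with a selected end of each pair. The joint probability is proportional to the product of the values of $\varrho$ at the selected ends, provided that every constrained chain receives a selected end in its own model. If $n_k$ selected ends lie in model $k$, the number of such permutations is $M!\prod_k(n_k)_M$, where $(n)_M=n(n-1)\cdots(n-M+1)$.

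Let $d_k$ pairs lie within model $k$, and let $b_k$ pairs join $k$ to $k+1$. Let $s_k$ of the latter select their upper end, with $s_0=s_L=b_L=0$. Write $W_k(s)$ for the probability that $s_k=s$ when ends are selected independently with probabilities $\varrho$. The usual recursion tabulates $W_k$ in $O(b_k^2+1)$ operations. The law of $s_{1:L-1}$ is proportional to
\[
\prod_{k=1}^{L-1}W_k(s_k)\prod_{k=1}^{L}(d_k+s_{k-1}+b_k-s_k)_M,
\]
which can be sampled by a forward and a backward pass.

Given $s_k$, the pairs that select their upper end have a conditional Bernoulli law, and can be drawn from the same tables (Chen \& Liu, 1997). Pairs within a model select their ends independently. Finally, assign $M$ uniformly chosen pairs with selected end in model $k$ to the chains constrained to $k$, and the remaining pairs to the free chains, all in random order. The procedure is exact and takes $O(N^2)$ arithmetic operations.

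\subsection*{Appendix 2: Proofs}

The kernel $\Kc$ is the orthogonal projection of $L^2(\pi^*)$ onto the symmetric functions of $x_{1:N}$. Put $\D(G)=N\,D_{\Km}(G)$. We use the Efron-Stein inequality (Efron \& Stein, 1981; Steele, 1986): under a product measure, the variance of a function is at most the sum over coordinates of its expected conditional variance given the other coordinates.

\begin{proof}[Proof of Theorem \ref{main}, parts (i) and (ii)]
For $G(x)=\sum_if(x_i)$ we have $\D(G)=M\sum_kD_k(f)$ and $\Var_{\pi^*}(G)=M\sum_k\Var_k(f)$. So the infimum of $\D(G)/\Var_{\pi^*}(G)$ over symmetric $G$ is at most $\lambda_*\leq2\leq N$. Since $\widetilde K$ annihilates the functions orthogonal to the symmetric ones,
\begin{equation}\label{gM}
g_M=\inf_{G\text{ symmetric}}\frac{\D(G)}{\Var_{\pi^*}(G)}\leq\lambda_*.
\end{equation}
Any exchange kernel fixes a symmetric $G$, so the Dirichlet form of $\Ke\Km\Ke$ at $G$ is $\D(G)/N$. This proves (i).

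For (ii), divide the population into two blocks, with $M$ and $M'$ chains of each type. A symmetric $G$ is symmetric within each block. Apply the Efron-Stein inequality to the two blocks, and then (\ref{gM}) within each.
\end{proof}

For (iii) it suffices to consider bounded symmetric $G$. We first make a reduction and prove two lemmas.

\medskip\noindent\textbf{Reduction to positive densities.}
For $0<t<1/2$ replace $\pi_k$ by $(1-t)\pi_k+t\bar\pi$. Replace $K_k$ by the reversible kernel whose stationary two-step law is
\[
(1-t)\pi_k(dx)K_k(x,dx')+t\bar\pi(dx)\delta_x(dx').
\]
This leaves $\bar\pi$ unchanged and multiplies $D_k$ and $\lambda$ by $1-t$. It increases $\sum_k\Var_k(f)$ by at most $2tL\Var_{\bar\pi}(f)$, so the new value of $\lambda_*$ is at least $(1-t)/(\lambda_*^{-1}+2t/\lambda)$. For fixed $M$ and bounded $G$, both $\D(G)$ and $\Var_{\pi^*}(G)$ are continuous at $t=0$. After enlarging $C$, we may therefore assume that every $q_k$ is everywhere positive. Recall that $\pi_k=Lq_k\bar\pi$ and $\sum_kq_k=1$.

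\medskip\noindent\textbf{Random labels.}
Given a list of points, attach independent labels $c_j\in\T_L$, a point $y$ receiving label $k$ with probability $q_k(y)$. A labelling of $x\in E^N$ is \emph{balanced} if every label occurs $M$ times. A labelling of $z\in E^{N-1}$ is \emph{short of $d$} if $d$ occurs $M-1$ times and every other label occurs $M$ times. With $\kappa=N!/(M!^LL^N)$, define
\begin{align*}
H(x)&=\kappa^{-1}\Pr(\text{balanced}),& P_{jk}(x)&=\Pr(c_j=k\mid\text{balanced}),\\
h_d(z)&=\kappa^{-1}\Pr(\text{short of }d),& P^d_{jk}(z)&=\Pr(c_j=k\mid\text{short of }d).
\end{align*}
Then $H$ is the density, with respect to $\bar\pi^N$, of a draw from $\pi^*$ listed in random order. Likewise $h_d$ is the density, with respect to $\bar\pi^{N-1}$, of the randomly ordered population with one chain of type $d$ removed.

Write $dz$ for $\bar\pi^{N-1}(dz)$, and $u_z(y)=u(y,z)$. For bounded symmetric $u$ and every $k$, it follows that
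\begin{equation}\label{disint}
\pi^*(u)=\int h_k(z)\pi_k(u_z)\,dz,\qquad
\D(u)=M\sum_l\int h_l(z)D_l(u_z)\,dz.
\end{equation}

We control the weights $h_k$ through the symmetric statistics
\[
A_{kl}(x)=\frac1M\sum_{j=1}^NP_{jk}(x)q_l(x_j),\qquad
A^d_{kl}(z)=\frac1M\sum_{j=1}^{N-1}P^d_{jk}(z)q_l(z_j).
\]
We have $H(y,z)P_{1k}(y,z)=q_k(y)h_k(z)$. By symmetry and $N/M=L$, this gives
\begin{equation}\label{flow}
\pi^*(uA_{kl})=\int h_k(z)\pi_k(q_lu_z)\,dz
\end{equation}
for bounded symmetric $u$. We also have
\begin{equation}\label{bridge}
h_l(z)A^l_{kl}(z)=h_k(z)A^k_{lk}(z).
\end{equation}
Indeed, for $k\neq l$ each side equals $(M\kappa)^{-1}\sum_jq_k(z_j)q_l(z_j)\omega_j$. Here $\omega_j$ is the probability that, among the labels other than $c_j$, both $k$ and $l$ occur $M-1$ times and the rest occur $M$ times. Equation (\ref{bridge}) is a finite-population form of the bridge sampling identity (Bennett, 1976).

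The first lemma shows that no single point has much influence on these statistics, however atypical the population. Its proof uses a random decomposition into trails, a device familiar from approximate counting (Kannan et al.,~1999; McQuillan, 2013).

\begin{lem}\label{infl}
For all $z\in E^{N-1}$ and $d,e,k\in\T_L$,
\[
\sum_j|P^d_{jk}(z)-P^e_{jk}(z)|\leq2.
\]
Consequently, for all $y\in E$,
\begin{equation}\label{lip}
\sum_l|A_{kl}(y,z)-A^d_{kl}(z)|\leq3/M.
\end{equation}
\end{lem}

\begin{proof}
Let $d\neq e$. Take independent labellings $c$ and $c'$ of $z$, conditioned to be short of $d$ and of $e$ respectively. Put $s_j=\mathbb I(c_j=k)-\mathbb I(c'_j=k)$. We must show that $\sum_j|\mathbb Es_j|\leq2$.

For each $j$ with $c_j\neq c'_j$, draw an edge from $c_j$ to $c'_j$. In this multigraph on $\T_L$, out-degree minus in-degree is $1$ at $e$, $-1$ at $d$, and $0$ elsewhere. Call an orientation with these imbalances admissible. Condition on the unordered pairs $\{c_j,c'_j\}$. The possible $(c,c')$ correspond bijectively to the admissible orientations. They are equally likely, because $\prod_jq_{c_j}(z_j)q_{c'_j}(z_j)$ does not depend on the orientation.

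At every vertex other than $k$, match incoming with outgoing edges uniformly at random, leaving one edge unmatched if the vertex is $d$ or $e$. The number of ways to do this depends only on the undirected degrees. Now condition also on the matchings, regarded as sets of unordered pairs of edges. The orientation is then uniform among the admissible orientations compatible with them.

The matchings join the edges into trails. A trail can end only at $k$ or at an unmatched edge, and it ends whenever it reaches $k$. Reversing a trail with both ends at $k$ preserves admissibility and compatibility, and changes the sign of $s_j$ on its edges. Those $s_j$ therefore have conditional mean zero. Any other edge at $k$ is the end of a trail whose other end is an unmatched edge at $d$ or $e$, so there are at most two such edges. Since $s_j=0$ unless $j$ is an edge at $k$, the first claim follows.

For (\ref{lip}), condition on the label of $y$. The probability that $z_j$ has label $k$ in a balanced labelling of $(y,z)$ is $\sum_eP_{1e}(y,z)P^e_{jk}(z)$. Now use the first claim and $\sum_lq_l=1$, and note that $y$ itself contributes at most $1/M$.
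\end{proof}

From now on set
\[
\theta=\frac{\varepsilon}{10},\qquad\tau=\frac{\lambda}{100L^2},\qquad
\eta=\frac{\theta\tau}{10L}=\frac{\varepsilon\lambda}{10^4L^3}.
\]
Since $\lambda\leq2$, the hypothesis of (iii) with $C$ large enough ensures that
\begin{equation}\label{Mbig}
\frac3M\leq\eta,\qquad\frac5{M\lambda}\leq\theta^2,\qquad
\frac{45L^2}{\eta^2M}\leq\frac{\varepsilon\lambda}6.
\end{equation}
The second lemma proves the desired inequality for functions supported where the matrix $A$ is nearly constant.

\begin{lem}\label{cell}
Let $\alpha$ be any real $L\times L$ matrix. Let $u$ be bounded and symmetric, with $u(x)=0$ unless $|A_{kl}(x)-\alpha_{kl}|\leq\eta$ for all $k,l$. Then
\[
\D(u)\geq(1-\varepsilon/2)\lambda_*\Var_{\pi^*}(u).
\]
\end{lem}

\begin{proof}
We may assume that $\pi^*(u^2)=1$. Since $\lambda_*\leq2$, we may also assume that $\D(u)\leq2$. Let
\[
Z=\{z:|A^l_{kl}(z)-\alpha_{kl}|\leq2\eta\text{ for all }k,l\}.
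\]
By (\ref{lip}) and (\ref{Mbig}), $u_z=0$ for $z\notin Z$. We show that the weights $h_k$ are nearly equal on $Z$.

\emph{Step 1: the type of least weight.}
Fix $z^\circ\in Z$ and put $a_{kl}=A^l_{kl}(z^\circ)$. Then $|A^l_{kl}-a_{kl}|\leq4\eta$ on $Z$, and $A_{kl}\leq a_{kl}+3\eta$ wherever $u\neq0$. Let $k_0$ minimize $h_k(z^\circ)$, and put
\[
\rho_k=h_{k_0}(z^\circ)/h_k(z^\circ)\in(0,1].
\]
By (\ref{bridge}),
\begin{equation}\label{rho}
\rho_ka_{kl}=\rho_la_{lk}\leq\min\{a_{kl},a_{lk}\}.
\end{equation}

Join $k$ and $l$ if $\min\{a_{kl},a_{lk}\}\geq\tau$, and let $S$ be the connected component of $k_0$. If $k$ and $l$ are joined and $z\in Z$, then (\ref{bridge}) shows that $h_l(z)/h_k(z)$ differs from its value at $z^\circ$ by a factor of at most
\[
\frac{1+4\eta/\tau}{1-4\eta/\tau}\leq e^{\theta/L}.
\]
Multiplying along a path gives
\begin{equation}\label{ratio}
e^{-\theta}\rho_kh_k(z)\leq h_{k_0}(z)\leq e^{\theta}\rho_kh_k(z),\qquad k\in S,\ z\in Z.
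\end{equation}

For a bounded function $f(y,z)$ write
\[
\|f\|_k^2=\int\pi_k(f_z^2)\,dz,\qquad\bar D_k(f)=\int D_k(f_z)\,dz\leq2\|f\|_k^2.
\]
Let $\bar f(z)=\bar\pi(f_z)$. The definition of $\lambda$ gives $\sum_k\|f-\bar f\|_k^2\leq\lambda^{-1}\sum_k\bar D_k(f)$. Since $\|\bar f\|_k$ does not depend on $k$,
\begin{equation}\label{norms}
\big|\|f\|_k-\|f\|_l\big|^2\leq\frac2\lambda\sum_m\bar D_m(f)\qquad\text{for all }k,l.
\end{equation}

Put $v(y,z)=h_{k_0}(z)^{1/2}u(y,z)$. By (\ref{disint}), (\ref{ratio}) and $\rho_k\leq1$,
\begin{equation}\label{vbounds}
\|v\|_{k_0}=1,\qquad\|v\|_k^2\leq e^\theta\rho_k\quad(k\in S),\qquad
\sum_{k\in S}\bar D_k(v)\leq\frac{2e^\theta}M.
\end{equation}

\emph{Step 2: $S$ contains every type.}
Let $k\in S$ and $l\notin S$. By (\ref{ratio}), (\ref{flow}) and (\ref{rho}),
\[
\int\pi_k(q_lv_z^2)\,dz\leq e^\theta\rho_k\,\pi^*(u^2A_{kl})
\leq e^\theta\rho_k(a_{kl}+3\eta)\leq e^\theta(\tau+3\eta)\leq2\tau.
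\]
Let $\Delta$ be the sum of the left side over all such $k$ and $l$. Then $\Delta\leq L^2\tau=\lambda/100\leq1/50$.

Put $q_S=\sum_{k\in S}q_k$ and $f(y,z)=q_S(y)v(y,z)$. Since $\pi_k=Lq_k\bar\pi$,
\begin{equation}\label{cut}
\sum_{k\in S}\|f-v\|_k^2+\sum_{k\notin S}\|f\|_k^2
=L\int\bar\pi\{q_S(1-q_S)v_z^2\}\,dz=\Delta.
\end{equation}
For $k\in S$ we have $\bar D_k(f)\leq2\bar D_k(v)+4\|f-v\|_k^2$, and for $k\notin S$ we have $\bar D_k(f)\leq2\|f\|_k^2$. With (\ref{vbounds}) and (\ref{Mbig}) this yields
\[
\frac2\lambda\sum_k\bar D_k(f)\leq\frac2\lambda\Big(\frac5M+4\Delta\Big)\leq2\theta^2+\frac8{100}<\frac14.
\]
If some $l$ were outside $S$, then (\ref{cut}) would give $\|f\|_{k_0}-\|f\|_l\geq1-2\sqrt\Delta>1/2$. This contradicts (\ref{norms}). Hence $S=\T_L$.

\emph{Step 3: the weights are nearly equal.}
Apply (\ref{norms}) to $v$. By (\ref{vbounds}) and (\ref{Mbig}), $|1-\|v\|_k|^2\leq4e^\theta/(M\lambda)\leq\theta^2$. Thus $\rho_k\geq e^{-\theta}(1-\theta)^2$ for every $k$. By (\ref{ratio}), for $z\in Z$,
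\[
\frac{\min_kh_k(z)}{\max_kh_k(z)}\geq e^{-3\theta}(1-\theta)^2\geq1-5\theta=1-\varepsilon/2.
\]
Finally, (\ref{disint}), the definition of $\lambda_*$ and the Efron-Stein inequality give
\begin{align*}
\D(u)&\geq M\int\min_lh_l(z)\sum_kD_k(u_z)\,dz\\
&\geq(1-\varepsilon/2)\lambda_*\,M\sum_k\int h_k(z)\Var_k(u_z)\,dz
\geq(1-\varepsilon/2)\lambda_*\Var_{\pi^*}(u).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part (iii)]
We combine the local inequalities by a discrete version of the IMS localization formula for Schr\"odinger operators (Cycon et al.,~1987).

Let $\chi(t)=\cos(\pi t/2)$ for $|t|\leq1$ and $\chi(t)=0$ otherwise; here and in the next sentence $\pi$ is the usual constant. The curve $t\mapsto(\chi(t-i))_{i\in\mathbb Z}$ lies on the unit sphere of $\ell^2$ and has squared speed $\pi^2/4<5/2$. For matrices $\alpha$ with entries in $\eta\mathbb Z$, put
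\[
\chi_\alpha(x)=\prod_{k,l}\chi\big(\{A_{kl}(x)-\alpha_{kl}\}/\eta\big).
\]
These functions are symmetric, and $\sum_\alpha\chi_\alpha^2=1$.

Suppose that $x$ and $x'$ differ in one coordinate. By (\ref{lip}), $\sum_l|A_{kl}(x)-A_{kl}(x')|\leq6/M$ for each $k$. The inner product $\sum_\alpha\chi_\alpha(x)\chi_\alpha(x')$ factorizes over $(k,l)$, and $1-\prod t_i\leq\sum(1-t_i)$ for $t_i\in[0,1]$. Hence
\begin{equation}\label{beta}
\sum_\alpha\{\chi_\alpha(x)-\chi_\alpha(x')\}^2
\leq\frac5{2\eta^2}\sum_{k,l}\{A_{kl}(x)-A_{kl}(x')\}^2
\leq\frac{90L}{\eta^2M^2}=:\beta.
\end{equation}
By (\ref{Mbig}), $N\beta/2\leq\varepsilon\lambda/6$.

Let $G$ be bounded and symmetric, with mean zero and variance one. We have the identity
\begin{multline*}
\sum_\alpha\{G(x)\chi_\alpha(x)-G(x')\chi_\alpha(x')\}^2\\
=\{G(x)-G(x')\}^2+G(x)G(x')\sum_\alpha\{\chi_\alpha(x)-\chi_\alpha(x')\}^2.
\end{multline*}
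Integrating it against $\pi^*(dx)\Km(x,dx')$ and using (\ref{beta}) gives
\[
\sum_\alpha\D(G\chi_\alpha)\leq\D(G)+N\beta/2.
\]
The Cauchy-Schwarz and Efron-Stein inequalities, with (\ref{beta}), give
\[
\sum_\alpha\{\pi^*(G\chi_\alpha)\}^2\leq\sum_\alpha\Var_{\pi^*}(\chi_\alpha)\leq N\beta/2.
\]
So $\sum_\alpha\Var_{\pi^*}(G\chi_\alpha)\geq1-N\beta/2$. Apply Lemma \ref{cell} to each $G\chi_\alpha$, and use $\lambda\leq\lambda_*\leq2$:
\[
\D(G)\geq\Big(1-\frac\varepsilon2\Big)\Big(1-\frac\varepsilon3\Big)\lambda_*-\frac{\varepsilon\lambda_*}6\geq(1-\varepsilon)\lambda_*.
\]
The result follows from (\ref{gM}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{rj}]
Each mutation kernel is positive, and so $\widetilde K$ is positive. We bound the rate $\lambda$ of the family $\hat\pi,\hat\pi_1,\dots,\hat\pi_L$. The equal mixture of this family is $\hat\nu$, where
\[
\nu=\frac1{L+1}\sum_{k=1}^L(1+p_k)\pi_k.
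\]
Let $X\sim\nu$, $X'\sim Q(X,\cdot)$ and $Y=\{X,X'\}$. The mutation for $\hat\mu$ has Dirichlet form $\int\mu(dx)\Var\{f(Y)\mid X=x\}$, which is linear in $\mu$. Therefore
\[
\lambda=\inf_f\frac{\mathbb E\,\Var\{f(Y)\mid X\}}{\Var f(Y)}
=\inf_\phi\frac{\mathbb E\,\Var\{\phi(X)\mid Y\}}{\Var_\nu(\phi)}.
\]
The second equality holds because the two conditional expectation operators, acting on centred functions, are adjoint and so have the same norm.

Let $s(x,x')$ be the density of $\nu(dx)Q(x,dx')$ with respect to $\Xi$, and put $s'(x,x')=s(x',x)$. Then
\begin{align*}
\mathbb E\,\Var\{\phi(X)\mid Y\}&=\frac12\int\frac{ss'}{s+s'}\{\phi(x)-\phi(x')\}^2\,d\Xi\\
&\geq\frac14\int\min\{s,s'\}\{\phi(x)-\phi(x')\}^2\,d\Xi.
\end{align*}
The last expression is half the Dirichlet form of the reversible jump sampler for $\nu$; this is the usual comparison of the Barker and Metropolis rules.

With $c=L/(L+1)$ we have $c\pi^\circ\leq\nu\leq2c\pi^\circ$. So the Dirichlet form for $\nu$ is at least $c$ times that for $\pi^\circ$, while $\Var_\nu\leq2c\Var_{\pi^\circ}$. Thus $\lambda\geq\lambda^\circ/4$. Now apply Theorem \ref{main}(iii), with $L+1$ types and $\varepsilon=1/2$.
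\end{proof}

\begin{proof}[Proof of Proposition \ref{neg}]
We may assume that $\delta\leq1$. An additive test function, as in the proof of Theorem \ref{main}(i), shows that the gap is at most $2/N\leq2/J$. Both claims therefore hold if $2J\sqrt\delta\geq1$, and we assume the contrary.

Define the \emph{height} of a pair to be the larger of its two model indices. A pair generated from a point of model $k$ has height $k$ or $k+1$, and a mutation changes the height by at most one. Let $B$ be the event that all free chains have height at most $a+1$, and $B'$ the event that they all have height at most $b$. Then $\pi^*(B)>0$, $\pi^*(B')\leq1/2$ and
\begin{equation}\label{shell}
\pi^*(B'\setminus B)\leq\{(1+\delta)^J-1\}\pi^*(B)\leq2J\delta\,\pi^*(B)\leq\sqrt\delta\,\pi^*(B).
\end{equation}

(i) In an exchange, the old and new pairs of a constrained chain differ in height by at most one. Start at a free chain and follow its cycle of the permutation, passing each time to the chain that supplied the new pair. A free chain is reached after at most $r-1$ constrained ones. So an exchange raises the greatest height of the free chains by at most $r-1$.

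Since $a+2r\leq b$, one step of $\Ke\Km\Ke$ from $B$ ends in $B'$. The stationary flow out of $B$ is thus at most $\pi^*(B'\setminus B)$. By (\ref{shell}), the indicator of $B$ shows that the gap is at most $2\sqrt\delta$.

(ii) Call $k\in\{a+2,\dots,b-1\}$ a \emph{break} if no constrained chain holds a pair joining $k$ to $k+1$. Each such $k$ is a break with probability at least $4^{-M}$. For $k=a+2,a+4,\dots,a+4w$ these events are independent of one another and of $B$. Dividing them into two groups of $w$ shows that the probability of fewer than two breaks is at most
\[
\gamma=2\exp(-4^{-M}w).
\]
We may assume that $\gamma\leq1/2$, since the claim is otherwise trivial.

Let $F$ be the event that, for some $k\in\{a+2,\dots,b-1\}$, no pair joins $k$ to $k+1$ and exactly $J+Mk$ pairs have height at most $k$. This event is symmetric, so exchanges preserve it. When no pair joins $k$ to $k+1$, exactly $Mk$ constrained chains have height at most $k$. The count condition then says that all free chains do too. In particular, $F\subseteq B'$ almost surely.

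A state in $B$ with two breaks lies in $F$. It remains in $F$ after one mutation, which can destroy at most one break and leaves the free heights at most $a+2$. Hence $\pi^*(F)\geq(1-\gamma)\pi^*(B)$, and by (\ref{shell}) the stationary flow out of $F$ is at most $(\sqrt\delta+\gamma)\pi^*(B)$. The indicator of $F$ shows that the gap is at most
\[
\frac{2(\sqrt\delta+\gamma)}{1-\gamma}\leq4\sqrt\delta+4\gamma.\qedhere
\]
\end{proof}

\vspace{0.2in}
\centerline{REFERENCES}
\begin{list}{}{\setlength{\itemindent}{-0.3in}}
\item {\sc Atchad\'e}, Y. F. \& {\sc Liu}, J. S. (2010). The Wang-Landau algorithm in general state spaces: applications and convergence analysis. {\it Statist. Sinica} {\bf 20}, 209--33.
\item {\sc Bennett}, C. H. (1976). Efficient estimation of free energy differences from Monte Carlo data. {\it J. Comput. Phys.} {\bf 22}, 245--68.
\item {\sc Bhatnagar}, N. \& {\sc Randall}, D. (2016). Simulated tempering and swapping on mean-field models. {\it J. Statist. Phys.} {\bf 164}, 495--530.
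\item {\sc Carlin}, B. P. \& {\sc Chib}, S. (1995). Bayesian model choice via Markov chain Monte Carlo methods. {\it J. R. Statist. Soc. B} {\bf 57}, 473--84.
\item {\sc Chen}, S. X. \& {\sc Liu}, J. S. (1997). Statistical applications of the Poisson-binomial and conditional Bernoulli distributions. {\it Statist. Sinica} {\bf 7}, 875--92.
\item {\sc Chodera}, J. D. \& {\sc Shirts}, M. R. (2011). Replica exchange and expanded ensemble simulations as Gibbs sampling: simple improvements for enhanced mixing. {\it J. Chem. Phys.} {\bf 135}, 194110.
\item {\sc Cycon}, H. L., {\sc Froese}, R. G., {\sc Kirsch}, W. \& {\sc Simon}, B. (1987). {\it Schr\"odinger Operators}. Berlin: Springer.
\item {\sc D\'iaz-P\'erez}, J. J. \& {\sc Mulet}, R. (2026). Swapping and switching for Markov processes: symmetrisation and fast-exchange limits. arXiv:2607.14266.
\item {\sc Dupuis}, P., {\sc Liu}, Y., {\sc Plattner}, N. \& {\sc Doll}, J. D. (2012). On the infinite swapping limit for parallel tempering. {\it Multiscale Model. Simul.} {\bf 10}, 986--1022.
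\item {\sc Efron}, B. \& {\sc Stein}, C. (1981). The jackknife estimate of variance. {\it Ann. Statist.} {\bf 9}, 586--96.
\item {\sc Geyer}, C. J. (1991). Markov chain Monte Carlo maximum likelihood. In {\it Computing Science and Statistics: Proc. 23rd Symposium on the Interface}, 156--63.
\item {\sc Geyer}, C. J. \& {\sc Thompson}, E. A. (1995). Annealing Markov chain Monte Carlo with applications to ancestral inference. {\it J. Am. Statist. Assoc.} {\bf 90}, 909--20.
\item {\sc Green}, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. {\it Biometrika} {\bf 82}, 711--32.
\item {\sc Jasra}, A., {\sc Stephens}, D. A. \& {\sc Holmes}, C. C. (2007). Population-based reversible jump Markov chain Monte Carlo. {\it Biometrika} {\bf 94}, 787--807. Section numbers refer to arXiv:0711.0186.
\item {\sc Jerrum}, M., {\sc Sinclair}, A. \& {\sc Vigoda}, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. {\it J. ACM} {\bf 51}, 671--97.
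\item {\sc Kannan}, R., {\sc Tetali}, P. \& {\sc Vempala}, S. (1999). Simple Markov-chain algorithms for generating bipartite graphs and tournaments. {\it Random Struct. Alg.} {\bf 14}, 293--308.
\item {\sc Karagiannis}, G. \& {\sc Andrieu}, C. (2013). Annealed importance sampling reversible jump MCMC algorithms. {\it J. Comput. Graph. Statist.} {\bf 22}, 623--48.
\item {\sc Lee}, H. \& {\sc Shen}, Z. (2023). Improved bound for mixing time of parallel tempering. arXiv:2304.01303.
\item {\sc Madras}, N. \& {\sc Zheng}, Z. (2003). On the swapping algorithm. {\it Random Struct. Alg.} {\bf 22}, 66--97.
\item {\sc McQuillan}, C. (2013). Approximating Holant problems by winding. arXiv:1301.2880.
\item {\sc Menz}, G., {\sc Schlichting}, A., {\sc Tang}, W. \& {\sc Wu}, T. (2022). Ergodicity of the infinite swapping algorithm at low temperature. {\it Stoch. Proc. Appl.} {\bf 151}, 519--52.
\item {\sc Qin}, Q. (2023). Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms. arXiv:2308.00139.
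\item {\sc Roet}, S., {\sc Zhang}, D. T. \& {\sc van Erp}, T. S. (2022). Exchanging replicas with unequal cost, infinitely and permanently. arXiv:2205.12663.
\item {\sc Rudzis}, P. (2026). Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551.
\item {\sc Son}, S. (2026). Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823.
\item {\sc Steele}, J. M. (1986). An Efron-Stein inequality for nonsymmetric statistics. {\it Ann. Statist.} {\bf 14}, 753--8.
\item {\sc Tierney}, L. (1998). A note on Metropolis-Hastings kernels for general state spaces. {\it Ann. Appl. Prob.} {\bf 8}, 1--9.
\item {\sc Woodard}, D. B., {\sc Schmidler}, S. C. \& {\sc Huber}, M. (2009). Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. {\it Ann. Appl. Prob.} {\bf 19}, 617--40.
\item {\sc Zheng}, Z. (2003). On swapping and simulated tempering algorithms. {\it Stoch. Proc. Appl.} {\bf 104}, 131--53.
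\end{list}

\end{document}
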